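\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\opt}{^{\mathrm{opt}}}

\title{Optimal Convergence Rates for the Mirror Descent Method with Memory: IQCs and a Fractional Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mirror descent (MD) method is a feedback loop of an integrator and two gradient maps, with condition numbers $\kappa_1$ and $\kappa_2$. Using integral quadratic constraints (IQCs), Li, Laib and Lestas numerically obtained the rate $(\kappa-1)/(\kappa+1)$, where $\kappa=\kappa_1\kappa_2$. We determine the best rate $\rho^\star$ attainable when the integrator is replaced by a linear time-invariant system. Up to absolute constants, $(1-\rho^\star)^{-1}$ equals $\sqrt\kappa+(\epsilon\kappa)^{1/\alpha}$, where $\epsilon=\min_i(\kappa_i-1)/(\kappa_i+1)$ and $\alpha=1+\arccos(\epsilon)/\pi$. An explicit fractional method has rate $(1-\kappa^{-1/\alpha})^{1/2}$. The matching lower bound uses only fixed functions and exact gradients. For fixed $\epsilon$, we also show that $\Theta(\log\kappa)$ state vectors are necessary and sufficient for a polynomial speedup over MD.
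\end{abstract}

\section{Introduction}
The mirror descent (MD) method goes back to Nemirovsky and Yudin \cite{NY}. It replaces the squared Euclidean distance in a gradient step by the Bregman divergence of a distance generating function (DGF) $\phi$ \cite{BT}. Equivalently, the gradients of the objective $f$ are accumulated in a dual variable, which is mapped back by the gradient of the conjugate of $\phi$.

As a dynamical system, MD is an integrator in feedback with two nonlinearities in cascade, and its rate can be studied through integral quadratic constraints (IQCs) \cite{MR,LRP}. Improving on \cite{Sun}, Li, Laib and Lestas \cite[Theorem 4]{LLL} gave a linear matrix inequality (LMI) that certifies a linear rate. They observed numerically that it yields $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the product of the condition numbers of $f$ and $\phi$. The journal version \cite{LLHL} adds a closed form in continuous time and an IQC analysis of the projected method. An unconstrained MD step is a gradient step with bounded relative error, so the observed rate also follows from \cite{dKGT} and \cite[Proposition 1.5]{Gannot}.

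Quadratic functions attain this rate. It can therefore be improved only by changing the algorithm, and accelerated MD is left as future work in \cite{LLL}. With a single gradient nonlinearity, the design of the linear system is well understood and gives rates $1-\Theta(\kappa^{-1/2})$ \cite{LS,SE}. For the cascade, the closest published results concern relative gradient errors. Small errors preserve the accelerated rate \cite{Vasin}, while a fixed error level excludes it \cite{VG}. Such lower bounds do not apply to MD, where both maps are exact gradients of fixed functions.

This paper makes three contributions.
\begin{enumerate}
\item We find the optimal rate over time-invariant linear systems, up to absolute constants in $1-\rho$, for every pair of condition numbers (Theorem~\ref{thm:main}). The exponent of $\kappa$ is set by the better conditioned of $f$ and $\phi$.
\item We give an explicit method with a closed-form rate (Theorem~\ref{thm:frac}). If either condition number is $3$, for example, it improves the dependence on $\kappa$ from $\kappa$ to $\kappa^{3/4}$.
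\item We determine how much memory a polynomial speedup needs (Theorem~\ref{thm:order}). In particular, when the smaller condition number is fixed, heavy-ball and Nesterov-type momentum in the dual variable gain at most a constant factor.
\end{enumerate}
Our methods keep the loop of \cite{LLL}. Schemes that evaluate $\nabla f$ at averages of primal points, such as \cite{KBB}, and schemes with time-varying coefficients are outside this class.

Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:md} records the exact rate of MD, with constraints allowed. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds. Section~\ref{sec:order} treats finite memory, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The set $S(\mu,L)$ consists of the $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. Sequences are zero at negative times. We write $\hat y(\tau)=\sum_{k\ge0}y_k\tau^k$, so that $\tau$ is the unit delay, and $\ell_{2,\rho}$ is the space with norm $\|y\|_\rho^2=\sum_k\rho^{-2k}\|y_k\|^2$. The imaginary unit is $\jj$. A bar denotes complex conjugation, except that $\bar\phi$ is the convex conjugate of $\phi$. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

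\subsection{Integral quadratic constraints}
We use the interpolation theorem in the following variables.

\begin{lemma}[{\cite[Theorem 4]{THG17}}]\label{lem:int}
Let $0<\mu<L$. For pairs $(x_k,g_k)$, put $p_k=Lx_k-g_k$ and $u_k=g_k-\mu x_k$. If $g_k=\nabla F(x_k)$ with $F\in S(\mu,L)$, then $E_k=(L-\mu)(F(x_k)-\frac\mu2\|x_k\|^2)-\frac12\|u_k\|^2$ satisfies
\begin{equation}\label{eq:int}
E_{k'}-E_k+u_k^T(p_k-p_{k'})\ge0\qquad\text{for all }k,k'.
\end{equation}
Conversely, if finitely many pairs satisfy \eqref{eq:int} for some numbers $E_k$, then $g_k=\nabla F(x_k)$ for some $F\in S(\mu,L)$.
\end{lemma}

For $0<\rho\le1$, let $\mathcal M_\rho$ be the set of Zames-Falb-O'Shea multipliers
\[
M(\tau)=c_0-\sum_{l\ne0}c_l\tau^l,\qquad c_l\ge0,\qquad \sum_{l\ne0}c_l\le c_0,\qquad\sum_{l\ne0}c_l\rho^{-2l}\le c_0 .
\]
They give the following known IQC; see, e.g., \cite{Freeman}.

\begin{lemma}\label{lem:iqc}
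Let $F\in S(\mu,L)$, $\nabla F(0)=0$, $x\in\ell_{2,\rho}$ and $g_k=\nabla F(x_k)$. Then $\sum_k\rho^{-2k}u_k^T(Mp)_k\ge0$ for all $M\in\mathcal M_\rho$.
\end{lemma}
\begin{proof}
Take $F(0)=0$. Comparing $x_k$ with the origin in \eqref{eq:int} shows that $E_k$ and $E_k'=u_k^Tp_k-E_k$ are nonnegative. Let $E,E'$ be their sums with weights $\rho^{-2k}$. By \eqref{eq:int}, $\sum_k\rho^{-2k}u_k^Tp_{k-l}\le E'+\rho^{-2l}E$, with equality for $l=0$. Combine these relations with the coefficients of $M$.
\end{proof}

\subsection{Mirror descent algorithm}
Let $x\opt$ minimize $f\in S(\mu_1,L_1)$ over a closed convex set $\mathcal X$, and let $\phi\in S(\mu_\phi,L_\phi)$. Then $\nabla\bar\phi=(\nabla\phi)^{-1}$ and $\bar\phi\in S(\mu_2,L_2)$, with $\mu_2=1/L_\phi$ and $L_2=1/\mu_\phi$. We assume $0<\mu_i<L_i$ and set
\begin{gather*}
\kappa_i=L_i/\mu_i,\qquad \mu=\mu_1\mu_2,\qquad L=L_1L_2,\qquad\kappa=L/\mu,\qquad\kappa_{\min}=\min_i\kappa_i,\\
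\epsilon_i=\frac{\kappa_i-1}{\kappa_i+1},\qquad\epsilon=\min_i\epsilon_i,\qquad\alpha=1+\frac{\arccos\epsilon}{\pi}\in\Big(1,\frac32\Big).
\end{gather*}
With $D_\phi(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)$, the MD algorithm is
\begin{equation}\label{eq:md}
x_{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\{\eta\nabla f(x_k)^Tx+D_\phi(x,x_k)\}.
\end{equation}
For $\mathcal X=\mathbb R^d$, this is the case $h_l\equiv\eta$ of
\begin{equation}\label{eq:mem}
z_k=z_0-\sum_{l=1}^kh_lg_{k-l},\qquad x_k=\nabla\bar\phi(z_k),\qquad g_k=\nabla f(x_k).
\end{equation}
A \emph{method} is a real sequence $(h_l)$ with $h_1\ne0$, which may depend on $\mu_i,L_i$. Its transfer function is the formal series $G(\tau)=\sum_{l\ge1}h_l\tau^l$. It \emph{has rate} $\rho\in(0,1)$ if
$\|x_k-x\opt\|\le C\rho^k\|x_0-x\opt\|$
with a constant $C$ independent of $d,f,\phi,x_0$ and $k$. This is the type of estimate certified in \cite{LLL}, and it is equivalent to the same estimate for $z_k$. Let $\rho^\star$ be the infimum of the rates of all methods.

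\section{Mirror descent method without memory}\label{sec:md}
We first settle the baseline by reducing it to a Euclidean result. Let $0<\eta\le2/L$ and $\rho_\eta=\max\{|1-\eta\mu|,|1-\eta L|\}$. By \cite[Theorem 3.3]{THG18}, a projected gradient step of size $\eta$ on $F\in S(\mu,L)$ multiplies $F-\min_{\mathcal X}F$ by at most $\rho_\eta^2$.

\begin{theorem}\label{thm:md}
For $0<\eta\le2/L$ and $x_0\in\mathcal X$, algorithm \eqref{eq:md} satisfies
\[
f(x_{k+1})-f(x\opt)\le\rho_\eta^2\,(f(x_k)-f(x\opt)),\qquad D_\phi(x\opt,x_{k+1})\le\rho_\eta^2\,D_\phi(x\opt,x_k).
\]
Both bounds are attained. The best factor is $\rho_\eta=(\kappa-1)/(\kappa+1)$, at $\eta=2/(L+\mu)$.
\end{theorem}
\begin{proof}
Put $z_k=\nabla\phi(x_k)$. There are symmetric matrices $A,B$, with spectra in $[\mu_1,L_1]$ and $[\mu_\phi,L_\phi]$, such that
\[
\nabla f(x_k)-\nabla f(x\opt)=A(x_k-x\opt),\qquad z_{k+1}-z_k=B(x_{k+1}-x_k).
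\]
To obtain them, average the Hessians of mollified functions along the segments and pass to a subsequential limit. The optimality condition of \eqref{eq:md} now says that $x_{k+1}$ is a projected gradient step in the inner product defined by $B$. In that inner product $f\in S(\mu,L)$, which gives the first bound.

Let $\chi(z)=D_{\bar\phi}(z,\nabla\phi(x\opt))$, so that $\chi(z_k)=D_\phi(x\opt,x_k)$ and $\nabla\chi(z_k)=x_k-x\opt$. The point $z'=z_k-\eta A\nabla\chi(z_k)$ is a gradient step in the inner product defined by $A^{-1}$, in which $\chi\in S(\mu,L)$. Hence $\chi(z')\le\rho_\eta^2\chi(z_k)$. The optimality conditions of $x_{k+1}$ and $x\opt$ add up to $(z'-z_{k+1})^T(x_{k+1}-x\opt)\ge0$, so $\chi(z_{k+1})\le\chi(z')$ by convexity. Unconstrained scalar quadratics with extreme curvatures give equality.
\end{proof}

\section{Mirror descent method with memory}\label{sec:up}
From now on $\mathcal X=\mathbb R^d$. Our main result is the following.

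\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\kappa_1,\kappa_2>1$,
\[
c\big(\sqrt\kappa+(\epsilon\kappa)^{1/\alpha}\big)\le\frac1{1-\rho^\star}\le C\big(\sqrt\kappa+(\epsilon\kappa)^{1/\alpha}\big).
\]
\end{theorem}

\begin{remark}
For fixed $\kappa_{\min}$, the exponent $1/\alpha$ lies in $(2/3,1)$. The order $\sqrt\kappa$, which is available for quadratic $f$ and $\phi$, is attainable on the full class if and only if $\epsilon=O(\kappa^{-1/4})$.
\end{remark}

The upper bound is proved in this section and the lower bound in Section~\ref{sec:low}.

\subsection{The algorithm as a Lur'e system}
Translate $x$ and $z$ so that the equilibrium is the origin. With $c_i=\sqrt{\mu_iL_i}$, replace $\bar\phi$, $f$, $G$ by $\bar\phi/c_2$, $f(c_2\,\cdot)/(c_1c_2^2)$, $c_1c_2G$. This leaves $z_k$ unchanged, so we may assume $\mu_iL_i=1$ and $\mu=1/L=\kappa^{-1/2}$. We describe a method by the loop transformation
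\begin{equation}\label{eq:Gamma}
\Gamma=\frac{1+LG}{1+\mu G},\qquad G=\frac{\Gamma-1}{L-\mu\Gamma}.
\end{equation}
For multipliers $M_1,M_2$ and $z,x,g\in\mathbb C$, define
\[
Q(z,x,g)=\re\big[M_1(L_1x-g)\overline{(g-\mu_1x)}\big]+\re\big[M_2(L_2z-x)\overline{(x-\mu_2z)}\big].
\]
Let $\Pi(\tau)$ be the Hermitian form $(x,y)\mapsto Q((1-\Gamma)y,\,x,\,(L-\mu\Gamma)y)$ on $\mathbb C^2$, with all functions evaluated at $\tau$.

\begin{lemma}\label{lem:suf}
Let $\Gamma$ be analytic near $\{|\tau|\le1/\rho\}$, with $\Gamma(0)=1$ and $\Gamma(1)=\kappa$. If $\Pi(\tau)<0$ on $|\tau|=1/\rho$ for some $M_1,M_2\in\mathcal M_\rho$, then the method has rate $\rho$.
\end{lemma}
\begin{proof}
We use the homotopy argument of \cite{MR}. With $y_k=(g_k-\mu z_k)/(L-\mu)$, recursion \eqref{eq:mem} becomes
\begin{equation}\label{eq:loop}
\hat z=(1-\Gamma)\hat y+\hat e,\qquad\hat g=(L-\mu\Gamma)\hat y+\mu\hat e,
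\end{equation}
where $\hat e=\frac{L-\mu\Gamma}{(L-\mu)(1-\tau)}z_0$. Since $\Gamma(1)=\kappa$, we have $\|e\|_\rho\le C\|z_0\|$. Constants in this proof depend only on $\rho,\Gamma,M_i,\mu_i,L_i$.

Now allow any input $e\in\ell_{2,\rho}$. The solution is unique and causal because $\Gamma(0)=1$. If $z\in\ell_{2,\rho}$, then Lemma~\ref{lem:iqc}, Parseval's identity and $\Pi<0$ give
\[
0\le-c(\|x\|_\rho^2+\|y\|_\rho^2)+C\|e\|_\rho(\|x\|_\rho+\|y\|_\rho+\|e\|_\rho),
\]
and hence $\|z\|_\rho\le C_1\|e\|_\rho$.

This estimate also applies to $sf+(1-s)\frac{\mu_1}2\|\cdot\|^2$ and $s\bar\phi+(1-s)\frac{\mu_2}2\|\cdot\|^2$ for $s\in[0,1]$. Write $y_k=Y_s(z_k)$ for the resulting nonlinearity. Then $Y_0=0$ and $\|Y_s(z)-Y_{s'}(z)\|\le C|s-s'|\|z\|$. Suppose that all solutions for the parameter $s$ lie in $\ell_{2,\rho}$, as they do for $s=0$. A solution for $s'$ is a solution for $s$ with input $e+(1-\Gamma)(Y_{s'}-Y_s)(z)$. By causality, its norm truncated at time $N$ obeys
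\[
\|z\|_{\rho,N}\le C_1\|e\|_\rho+C_2|s-s'|\,\|z\|_{\rho,N}.
\]
Thus $z\in\ell_{2,\rho}$ if $C_2|s-s'|\le1/2$. Finitely many steps reach $s=1$, and $\|z_k\|\le\rho^k\|z\|_\rho$ completes the proof.
\end{proof}

\subsection{Convergence rate via IQCs}
We reduce $\Pi<0$ to a scalar inequality. For $0<w<1$, put $\rho=\sqrt{1-w^2}$ and $v=(1-\rho^2\tau)/w$. On $|\tau|=1/\rho$ we have $\bar v=(1-1/\tau)/w$ and, with $\vartheta=\arg v$,
\begin{equation}\label{eq:circle}
\xi:=2\cos\vartheta=w(|v|+|v|^{-1}).
\end{equation}
This circle is invariant under $v\mapsto1/v$. By conjugate symmetry it suffices to consider $0\le\vartheta<\pi/2$.

Let $\mathcal P$ be the set of functions $W$ that are analytic off $(-\infty,0]$, positive on $(0,\infty)$, and satisfy $0\le\arg W(v)\le\arg v$ in the upper half-plane. It is closed under $W\mapsto v/W$. By \cite[Theorem 6.2]{SSV}, each member has the form $a+bv+\int\frac{v}{v+s}\,\varpi(ds)$, with $a,b\ge0$ and a positive measure $\varpi$ on $(0,\infty)$. Expanding the integrand in a geometric series, and letting $\zeta\uparrow1$ for the last inequality, gives
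\begin{equation}\label{eq:cbf}
W\Big(\frac{1-\zeta}w\Big)=b_0-\sum_{l\ge1}b_l\zeta^l,\qquad b_1\ge b_2\ge\dots\ge0,\qquad\sum_{l\ge1}b_l\le b_0 .
\end{equation}
Finally, put $\mathsf c_i=(L_i+\mu_i)/2$, $\mathsf s_i=(L_i-\mu_i)/2$ and $\sigma=\min_i\mathsf s_i/\max_i\mathsf s_i$. Since $\mathsf s_i=\sqrt{\kappa_i}(1-1/\kappa_i)/2$, we have $\sigma\le\mu\kappa_{\min}\le1$.

\begin{lemma}\label{lem:design}
Let $\Xi\in\mathcal P$. Let $V$ be analytic and nonzero on $\re v>0$, with $V,V'>0$ on $(0,\infty)$, $V(1/v)=1/V(v)$ and $V(1/w)=\sqrt\kappa$. Put $\Theta=\arg V$, $\theta=\arg\Xi$, $Y=|V|+|V|^{-1}$ and $\lambda=|\Xi V|/|v|^2$. Suppose that
\begin{equation}\label{eq:D}
\mathcal D:=\lambda\Big|1-\frac\mu V\Big|^2+\frac{|1-\mu V|^2}\lambda-\frac{2(1-\mu^2)}\epsilon\cos(\Theta-\theta)-2\mu\cos\theta\,(Y+2\sigma\cos\Theta)<0
\end{equation}
on the circle \eqref{eq:circle}. Then $\Gamma=\sqrt\kappa/V$ defines a method with rate $\sqrt{1-w^2}$.
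\end{lemma}
\begin{proof}
The function $\Gamma$ is analytic for $|\tau|<\rho^{-2}$, with $\Gamma(0)=1$ and $\Gamma(1)=\kappa$. Also $\Gamma'(0)>0$, so $h_1\ne0$. On the circle, choose
\[
(\mathsf s_1M_1,\ \mathsf s_2M_2)=\begin{cases}(\Xi,\ |v|^2),&\kappa_1\ge\kappa_2,\\(1,\ |v|^2/\overline\Xi),&\kappa_1<\kappa_2.\end{cases}
\]
By \eqref{eq:cbf} with $\zeta=\rho^2\tau$, we have $\Xi\in\mathcal M_\rho$. Both choices of $\mathsf s_2M_2$ have the form
\[
vW(\bar v)=w^{-1}(1-\rho^2\tau)\Big(b_0-\sum_{l\ge1}b_l\tau^{-l}\Big),\qquad W\in\mathcal P.
\]
The nonconstant coefficients are nonpositive because $b_l\ge b_{l+1}$, and the values at $\tau=1$ and $\tau=\rho^{-2}$ are nonnegative. Hence $M_2\in\mathcal M_\rho$.

Let $m_i=\re M_i>0$ and $N_i=\mathsf c_im_i+\jj\,\mathsf s_i\operatorname{Im}M_i$. Then
\[
Q=2\re[\bar x(\bar N_1g+N_2z)]-(m_1+m_2)|x|^2-m_1|g|^2-m_2|z|^2 .
\]
Take $y=\mu V$, so that $z=\mu V-1$ and $g=V-\mu$. Maximizing over $x$ and using $\mathsf c_i^2-\mathsf s_i^2=1$, we see that $\Pi<0$ is equivalent to
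\begin{equation}\label{eq:disc}
\mathsf s_1^2|M_1g|^2+\mathsf s_2^2|M_2z|^2+2\re[N_1N_2z\bar g]-m_1m_2(|z|^2+|g|^2)<0 .
\end{equation}
Let $(a,b)=(1,2)$ in the first case and $(2,1)$ in the second, so that $\epsilon=\mathsf s_b/\mathsf c_b$. With $\mathsf c=(L+\mu)/2$ and $\mathsf s=(L-\mu)/2$, we have
\begin{align*}
N_1N_2&=|M_1M_2|\,\mathsf c_b(\mathsf c_a\cos\theta+\jj\,\mathsf s_a\sin\theta),&m_1m_2&=|M_1M_2|\cos\theta,\\
z\bar g&=\mu|V|(Y-2\mathsf c\cos\Theta+2\jj\,\mathsf s\sin\Theta),&|z|^2+|g|^2&=2\mu|V|(\mathsf cY-2\cos\Theta).
\end{align*}
Substitute these expressions and use $\mathsf c-\mathsf c_a\mathsf c_b=\mathsf s_a\mathsf s_b$ and $\mathsf c_a\mathsf c_b\mathsf c-1=\mathsf s_b^2+\mathsf c_b\mathsf s_a\mathsf s$. The left side of \eqref{eq:disc} becomes $\mathsf s_1\mathsf s_2|M_1M_2V|\,\mathcal D$, so Lemma~\ref{lem:suf} applies.
\end{proof}

A useful special case is $V=vW$ and $\Xi=v/W$ with $W\in\mathcal P$. Then $\lambda=1$ and, with $\psi=\arg W$,
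\begin{equation}\label{eq:D1}
\mathcal D=2(1-\mu^2)\Big(1-\frac{\cos2\psi}\epsilon\Big)-\mu Y(2\xi\cos\psi-\mu Y)+4\mu\sigma\Big(\sin^2\psi-\frac{\xi^2}4\Big).
\end{equation}

\subsection{Selection of the linear system}
The first term of \eqref{eq:D1} limits the phase of $W$. This suggests a fractional power, as in Bode's constant-phase loop \cite{Bode}. Fractional dynamics have also been studied for continuous-time optimization \cite{Ranoto}.

\begin{theorem}\label{thm:frac}
Let $q=1-\kappa^{-1/\alpha}$. The method
\begin{equation}\label{eq:frac}
z_k=z_0-\frac\kappa{\kappa-1}\sum_{l=1}^k\binom\alpha l(-q)^l\Big(z_{k-l}-\frac1L\nabla f(x_{k-l})-z_0\Big),\qquad x_k=\nabla\bar\phi(z_k),
\end{equation}
has rate $\sqrt{1-\kappa^{-1/\alpha}}$.
\end{theorem}
\begin{proof}
Let $\beta=\alpha-1$, $W=v^\beta$ and $w=\mu^{1/\alpha}$. Then $\Gamma=(1-q\tau)^{-\alpha}$, which is \eqref{eq:frac} by \eqref{eq:Gamma}. We have $2\psi=2\beta\vartheta<\arccos\epsilon$. Thus the first term of \eqref{eq:D1} is negative, and $c=\cos\psi$ satisfies $\kappa_{\min}\sin^2\psi\le c^2$.

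Put $X=2c\,\xi^{-\beta}-1$, which is nonnegative because $2c\ge\sqrt2\ge\xi^\beta$. By \eqref{eq:circle}, $\mu Y\le\xi^\alpha$, so
\[
\mu Y(2\xi c-\mu Y)\ge(\mu Y)^2X\ge4\mu^2X .
\]
If $\sin\psi\le\xi/2$, then $\mathcal D<0$ follows. Otherwise $\psi+\vartheta>\pi/2$, so $\vartheta>\pi/3$ and $\xi<1$. Since $\sigma\le\mu\kappa_{\min}$, the last term of \eqref{eq:D1} is then at most $4\mu^2(c^2-\xi^2/4)$. It remains to show $X\ge c^2-\xi^2/4$.

If $\xi\le1/2$, then $c\,\xi^{-\beta}\ge2^\beta\cos(\pi\beta/2)\ge1$, because this function of $\beta$ is log-concave and equals $1$ at $0$ and $1/2$. Hence $X\ge1$. If $1/2<\xi<1$, then $c^2\ge\cos^2(\vartheta/2)>5/8$, so $1-c<1/4<\xi/2$. Hence $X\ge2c-1=c^2-(1-c)^2\ge c^2-\xi^2/4$.
\end{proof}

\begin{remark}
Setting $\alpha=1$ in \eqref{eq:frac} gives MD with stepsize $1/L$. Setting $\alpha=2$ gives Nesterov's constant-momentum recursion in the variable $z$.
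\end{remark}

For small $\epsilon$, we do better by raising the exponent to $2$ at both ends of the frequency range.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\epsilon>1/4000$ or $\kappa<4$, Theorem~\ref{thm:frac} suffices. Otherwise, let
\[
N=\max\Big\{1,\frac{2000\epsilon}w\Big\},\qquad H=\frac{1+v/N}{1+1/(Nv)},\qquad V=v^\alpha H^{2-\alpha},\qquad\Xi=v^{2-\alpha}H^{\alpha-1}.
\]
Since $H=v(N+v)/(1+Nv)$, both $H$ and $\Xi$ lie in $\mathcal P$. The quantity $V(1/w)$ is continuous in $w$, equals $1$ at $w=1$, and tends to infinity as $w\to0$. Choose $w$ with $V(1/w)=\sqrt\kappa$. If $N=1$, then $w^{-2}=\sqrt\kappa$. If $N>1$, then $H(1/w)\ge1/(4000\epsilon)\ge1$, so $w^{-2\alpha}\le4000\epsilon\kappa$. As $1-\rho\ge w^2/2$, only \eqref{eq:D} remains to be checked.

On the circle, $\lambda=|H|$. Each of $\arg H$, $\lambda-1$ and $\lambda^{-1}-1$ is at most $(|v|+|v|^{-1})/N\le\xi/(2000\epsilon)$. Using $3-2\alpha=\frac2\pi\arcsin\epsilon\le\epsilon$ and $\pi/2-\vartheta\ge\xi/2$, we obtain
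\[
0\le\Theta-\theta=(2\alpha-2)\vartheta+(3-2\alpha)\arg H\le\arccos\epsilon-\xi/3 .
\]
By concavity of the cosine, $\cos(\Theta-\theta)\ge\epsilon+\xi/6$.

Next, $|v|\le2/w$ gives $|H(v)|\le1+2/(Nw)\le4H(1/w)$, so $\mu|V|\le4(w|v|)^\alpha$. Adding the same bound at $1/v$ yields $\mu Y\le4\xi^\alpha\le6\xi$. In particular, $\mu\le\min\{1/2,3\xi\}$. The last term of \eqref{eq:D} is nonpositive, and $(1+6\xi)^2\le1+84\xi\le169$. Therefore
\[
\frac\epsilon2\mathcal D\le\Big(\epsilon+\frac\xi{2000}\Big)(1+6\xi)^2-(1-\mu^2)\Big(\epsilon+\frac\xi6\Big)\le\xi\Big(86\epsilon+\frac{169}{2000}-\frac18\Big)<0 .\qedhere
\]
\end{proof}

\section{Lower bound on the convergence rate}\label{sec:low}
Fix a method with rate $\rho$. We show that it admits multipliers, that these constrain the gain and phase of $\Gamma$, and that the constraints limit how fast $\Gamma$ can grow from $\Gamma(0)=1$ to $\Gamma(1)=\kappa$.

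\subsection{Necessity of the IQC condition}
Part (a) below is the gain margin argument for quadratics \cite{Wu}. Part (b) adapts the idea of \cite{KS} that multiplier tests become necessary when the dimension is unrestricted. We need it for two nonlinearities and for the initialization in \eqref{eq:mem}.

\begin{lemma}\label{lem:nec}
(a) On $|\tau|<1/\rho$, the function $\Gamma$ is analytic and omits $(-\infty,0]$. Moreover, $\Gamma(1)=\kappa$.

(b) There are $M_1,M_2\in\mathcal M_1$, not both zero, such that $\Pi(\tau)\le0$ on $|\tau|=1$.
\end{lemma}
\begin{proof}
(a) Run the method from $z_0=1$ on scalar quadratics with $g_k=cz_k$, where $c\in[\mu,L]$. This shows that $(1+cG)^{-1}=(1-\tau)\hat z$ is analytic on the disc and vanishes at $1$. Hence $\Gamma=\kappa-(\kappa-1)(1+\mu G)^{-1}$ is analytic and $\Gamma(1)=\kappa$. The function
\[
\frac{L-c+(c-\mu)\Gamma}{L-\mu}=\frac{1+cG}{1+\mu G}
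\]
has the analytic reciprocal $\frac\mu c+(1-\frac\mu c)(1+cG)^{-1}$. So $\Gamma\ne-(L-c)/(c-\mu)$ for every $c\in(\mu,L]$.

(b) For arbitrary $x,y\in\ell_{2,1}$ of any dimension, define $\hat z=(1-\Gamma)\hat y$ and $\hat g=(L-\mu\Gamma)\hat y$, so that $\hat z=-G\hat g$. Put
\[
(p^1,u^1)=(L_1x-g,\ g-\mu_1x),\qquad(p^2,u^2)=(L_2z-x,\ x-\mu_2z).
\]
On the one-point compactification $J$ of $\mathbb Z\setminus\{0\}$, define the continuous functions
\[
r_i(l)=\sum_k(u^i_k)^T(p^i_k-p^i_{k-l}),\qquad r_i(\infty)=\sum_k(u_k^i)^Tp^i_k .
\]
Direct sums and scaling show that the pairs $(r_1,r_2)$ form a convex cone in $C(J)^2$. We claim that it contains no strictly positive pair.

Suppose that it does. For $0\le k\le N$, let $Z_k=(z_k,z_{k-1},\dots,z_{k-N})$, and stack the other signals in the same way. Add an index $*$ at which all signals are zero. Omitting $i$,
\[
U_k^T(P_k-P_{k'})=\sum_{t=0}^ku_t^T(p_t-p_{t-(k-k')}).
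\]
This differs from $r(k-k')$ by at most $2\|p\|_1(\sum_{t>k}\|u_t\|^2)^{1/2}$, where $\|\cdot\|_1$ is the norm of $\ell_{2,1}$. The same holds for $k'=*$ with $r(\infty)$. Since $\min_Jr>0$, there is $k_0$, independent of $N$, such that $U_k^T(P_k-P_{k'})\ge0$ for $k>k_0$. This quantity vanishes for $k=*$ or $k=k'$, and it is always at least $-2\|u\|_1\|p\|_1$.

Next, run the method from $z_0'=1$ on scalar quadratics with curvatures $c_i\in(\mu_i,L_i)$. Since $h_1\ne0$, the iterate $z_k'$ is a polynomial of degree exactly $k$ in $c_1c_2$. We may thus choose the curvatures so that the $z_k'$ are distinct and nonzero. For this run, the left side of \eqref{eq:int} is a fixed positive multiple of $(z_k'-z_{k'}')^2$. As $z_k'\to0$, it is bounded away from zero over $k\le k_0$ and $k'\ne k$, including $k'=*$.

Take the direct sum of this run and $s$ times the stacked signals, and keep the numbers $E_k$ of the quadratic run. For a small $s>0$ independent of $N$, \eqref{eq:int} holds for both nonlinearities. Lemma~\ref{lem:int} provides admissible $f$ and $\bar\phi$, with equilibrium at the origin, on which the method started at $(1,0)$ generates $(z_k',sZ_k)$ for $k\le N$. Hence $s\|Z_N\|\le C\rho^N$ for all $N$, which forces $z=0$. Then $r_2(\infty)=-\sum_k\|x_k\|^2\le0$, a contradiction.

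By the Hahn-Banach theorem, there are summable weights $c_{i,l}\ge0$, not all zero, such that $\sum_i\sum_{l\in J}c_{i,l}r_i(l)\le0$ on the cone. Set $M_i=c_{i,\infty}+\sum_{l\ne0,\infty}c_{i,l}(1-\tau^l)$. By Parseval's identity, the Toeplitz form with continuous symbol $\Pi$ is nonpositive. Therefore $\Pi\le0$ pointwise.
\end{proof}

\subsection{Gain and phase constraints in the frequency domain}
Fix these multipliers. On the unit circle $\re M_i\ge0$, and the inequality is strict outside a finite set unless $M_i\equiv0$. Let $\theta_i=\arg M_i$, taken to be zero where $M_i=0$, and let $\nu=|\Gamma|^{-1}+|\Gamma|/\kappa$.

\begin{lemma}\label{lem:gp}
Let $|\tau|=1$.

(a) If $\nu\le1/4$, then both or neither of $M_1,M_2$ vanish at $\tau$. In the latter case, $\log|\Gamma M_2/M_1|$ lies in an interval, independent of $\tau$, of length $2\log(1/\epsilon)+O(1)$.

(b) If $\re M_1>0$ and $\re M_2>0$, then
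\begin{equation}\label{eq:phase}
-\arg\Gamma\le\arccos\epsilon+\epsilon_1\theta_1+\epsilon_2\theta_2+O(\nu^{1/4}).
\end{equation}
\end{lemma}
\begin{proof}
Part (b) is trivial for $\nu>1/4$, so let $\nu\le1/4$. Since $\nu\ge2/\sqrt\kappa$, the larger $\epsilon_i$ is at least $7/9$ and its arccosine is $O(\sqrt\nu)$. In the form $\Pi$, the ratio $g/z$ is
\[
K=\frac{L-\mu\Gamma}{1-\Gamma}=-\frac L\Gamma\cdot\frac{1-\Gamma/\kappa}{1-1/\Gamma}.
\]
The logarithm of the last factor has modulus at most $2\nu$. Thus $\mu/(2\nu)\le|K|\le2\nu L$, and $K=|K|e^{-\jj\Phi}$ with $\Phi=\pi+\arg\Gamma+O(\nu)$. Moreover $\Phi\in(0,2\pi)$. To see this, rotate $\Gamma$ to the positive axis, where $\Phi=\pi$, and note that $K\in(\mu,L)$ only if $\Gamma<0$.

We now split $K$ between the two nonlinearities. Put
\[
s_i=\max\{\sqrt{2\nu},\kappa_i^{-1/2}\},\qquad e_i=\frac{1-s_i^2}{1+s_i^2}=\min\Big\{\epsilon_i,\frac{1-2\nu}{1+2\nu}\Big\}\ge\frac{\epsilon_i}3 .
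\]
Since $s_1s_2\ge2\nu$, there are $R_i\in[\mu_i/s_i,s_iL_i]$ with $R_1R_2=|K|$. By convexity in $R_i$ and $\kappa_i\ge s_i^{-2}$,
\[
\sigma_i:=\frac{R_i+\mu_iL_i/R_i}{L_i+\mu_i}\le\frac{s_iL_i+\mu_i/s_i}{L_i+\mu_i}\le\frac{2s_i}{1+s_i^2}=\sqrt{1-e_i^2}.
\]
For any $\varphi_1+\varphi_2=\Phi$, take $z=1$, $x=R_2e^{-\jj\varphi_2}$ and $g=R_1e^{-\jj\varphi_1}x=K$. Then $\Pi\le0$ gives
\begin{equation}\label{eq:split}
|K|(L_1+\mu_1)|M_1|F_1(\varphi_1)+(L_2+\mu_2)|M_2|F_2(\varphi_2)\le0,
\end{equation}
where $F_i(\varphi)=\cos\theta_i(\cos\varphi-\sigma_i)-\epsilon_i\sin\theta_i\sin\varphi$.

(a) We have $F_i\ge-2$ and
\[
\max F_i\ge\sqrt{e_i^2+(1-e_i^2)\cos^2\theta_i}-\sqrt{1-e_i^2}\cos\theta_i\ge e_i^2/2\ge\epsilon_i^2/18 .
\]
Maximize $F_1$, and then $F_2$, in \eqref{eq:split}. Either both coefficients vanish, or the ratio of the first to the second lies in $[\epsilon_2^2/36,\,36/\epsilon_1^2]$. The claim follows from $|K|\asymp L/|\Gamma|$ and $\epsilon_1\epsilon_2\asymp\epsilon$.

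(b) On $(0,\pi)$, consider
\[
T_i(\varphi)=\arctan\frac{\cos\varphi-\sqrt{1-e_i^2}}{e_i\sin\varphi},\qquad T_i'(\varphi)=\frac{-e_i}{1-\sqrt{1-e_i^2}\cos\varphi}.
\]
This function is convex and decreases from $\pi/2$ to $-\pi/2$. Its tangent at $\arcsin e_i$ gives $T_i(\varphi)\ge(\arcsin e_i-\varphi)/e_i$. Define $\delta_i\in(0,\pi)$ by $\tan T_i(\delta_i)=(\epsilon_i/e_i)\tan\theta_i$. Then $F_i>0$ on $(0,\delta_i)$. As $\epsilon_i/e_i=1+O(\nu)$, we have $T_i(\delta_i)=\theta_i+O(\nu)$, and hence
\[
\delta_i\ge\arcsin\epsilon_i-\epsilon_i\theta_i-O(\sqrt\nu).
\]
If $\Phi<\delta_1+\delta_2$, both terms of \eqref{eq:split} could be made positive. So $\Phi\ge\delta_1+\delta_2$, which gives $-\arg\Gamma\le\sum_i(\arccos\epsilon_i+\epsilon_i\theta_i)+O(\sqrt\nu)$ and thus \eqref{eq:phase}.
\end{proof}

\subsection{Growth of the transfer function}
We use the Wiener-Hopf factorization for random walks \cite[Sections XII.3 and XVIII.3]{Feller}. It states that every nonzero $M\in\mathcal M_1$ equals $mA(\tau)B(1/\tau)$ on the unit circle. Here $m>0$, and each of $A,B$ has the form $1-\sum_{l\ge1}c_l\tau^l$ with $c_l\ge0$ and $\sum c_l\le1$. Such a factor has positive real part in the open disc. On $[0,1)$, $A(r)$ is nonincreasing, while $A(r)/(1-r)$ is nondecreasing because its Taylor coefficients are nonnegative.

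Write $t=\log\frac{1+r}{1-r}$ and $\gamma(t)=\log\Gamma(r)$ for $0\le r<1$.

\begin{lemma}\label{lem:growth}
If $9\le\gamma\le\log\kappa-9$ on $[t_1,t_2]$, then
\[
\gamma(t_2)-\gamma(t_1)\le\alpha(t_2-t_1)+\log(1/\epsilon)+O(1).
\]
\end{lemma}
\begin{proof}
Let $D=\gamma(t_2)-\gamma(t_1)$ and $\Delta=t_2-t_1$. We may pass to a subinterval that maximizes $D-\alpha\Delta$. By maximality,
\begin{equation}\label{eq:ends}
\gamma(t)\ge\gamma(t_1)+\alpha(t-t_1),\qquad\gamma(t)\le\gamma(t_2)-\alpha(t_2-t)\qquad(t_1\le t\le t_2).
\end{equation}
Let $\mathbb E_r$ be the mean over the unit circle with the Poisson kernel $P_r=(1-r^2)/(1-2r\cos\omega+r^2)$. If $A$ is $\Gamma$ or a Wiener-Hopf factor, then $\re A^{\pm1/4}\ge|A|^{\pm1/4}/\sqrt2$ in the disc. The mean value property and Fatou's lemma give
\begin{equation}\label{eq:conc}
\mathbb E_r|A|^{\pm1/4}\le\sqrt2\,A(r)^{\pm1/4}.
\end{equation}
In particular, $\mathbb E_r\nu^{1/4}\le\sqrt2\,(e^{-\gamma/4}+(e^\gamma/\kappa)^{1/4})$. By \eqref{eq:ends},
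\begin{equation}\label{eq:err}
\int_{t_1}^{t_2}\mathbb E_r\nu^{1/4}\,dt=O(1).
\end{equation}
By Markov's inequality, $\{\nu\le1/4\}$ has Poisson measure at least $1-4e^{-9/4}>1/2$ for each $t\in[t_1,t_2]$. Lemma~\ref{lem:gp}(a) then shows that neither multiplier is identically zero. Let $A_i,B_i$ be the factors of $M_i$, and let $a_i,b_i$ be the decreases of $\log A_i(r)$, $\log B_i(r)$ from $t_1$ to $t_2$. The monotonicity properties above give $0\le a_i,b_i\le\Delta$.

\emph{Gain.} Fix $t\in\{t_1,t_2\}$. By \eqref{eq:conc}, each of the five functions $A\in\{\Gamma,A_1,B_1,A_2,B_2\}$ satisfies $\log|A|=\log A(r)+O(1)$ outside a set of Poisson measure $1/20$. So all five estimates hold at some point where $\nu\le1/4$. Apply Lemma~\ref{lem:gp}(a) there, and subtract the results for $t_1$ and $t_2$. This yields
\begin{equation}\label{eq:g}
D\le a_2+b_2-a_1-b_1+2\log(1/\epsilon)+O(1).
\end{equation}

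\emph{Phase.} Each of the five functions has a bounded argument and obeys the following form of Bode's gain-phase relation:
\[
\frac d{dt}\log A(r)=-\frac1\pi\int_0^\pi\arg A(e^{-\jj\omega})\,P_r^2\sin\omega\,d\omega .
\]
Indeed, the Taylor coefficients of $\log A$ are the sine coefficients of $-\arg A(e^{-\jj\omega})$, and $\frac d{dt}\sum_{l\ge1}r^l\sin l\omega=\frac12P_r^2\sin\omega$. Also $\int_0^\pi P_r^2\sin\omega\,d\omega=2$ and $0\le P_r\sin\omega\le1$. Integrate \eqref{eq:phase} against this kernel and then over $t$. Since $\theta_i=\arg A_i-\arg B_i$ almost everywhere, \eqref{eq:err} gives
\begin{equation}\label{eq:p}
D\le2(\alpha-1)\Delta+\epsilon_1(a_1-b_1)+\epsilon_2(a_2-b_2)+O(1).
\end{equation}

Add \eqref{eq:g} and \eqref{eq:p}. The terms in $a_1,b_1$ are nonpositive, and $(1+\epsilon_2)a_2+(1-\epsilon_2)b_2\le2\Delta$. Hence $2D\le2\alpha\Delta+2\log(1/\epsilon)+O(1)$.
\end{proof}

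\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $t_\rho=\log\frac{1+\rho}{1-\rho}$. By Lemma~\ref{lem:nec}(a), $\re\sqrt\Gamma>0$ on $|\tau|<1/\rho$. Harnack's inequality for the pairs of points $0,1$ and $\rho,1$ gives
\[
\sqrt\kappa\le e^{t_\rho},\qquad\sqrt{\kappa/\Gamma(\rho)}\le\frac{(1+\rho)^2}{1+\rho^2}\le2 .
\]
The claim is trivial for bounded $\kappa$, so let $\log\kappa>18$. Since $\gamma(0)=0$ and $\gamma(t_\rho)\ge\log(\kappa/4)$, there is an interval $I\subset[0,t_\rho]$ on which $\gamma$ passes from $9$ to $\log\kappa-9$ and stays between these values. Lemma~\ref{lem:growth} gives $\log(\epsilon\kappa)\le\alpha t_\rho+O(1)$. Finally, $e^{t_\rho}\le2/(1-\rho)$.
\end{proof}

\section{Methods with finite memory}\label{sec:order}
A method has \emph{order} $n$ if $G$ is rational of degree $n$, so that it can be realized with $n$ state vectors. MD has order one, and the usual momentum recursions have order two.

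\begin{theorem}\label{thm:order}
(a) A method of order $n$ with rate $\rho$ satisfies $1-\rho\le(C/\epsilon)^{4n+2}/\kappa$, where $C$ is absolute.

(b) Fix $\kappa_{\min}$ and $\alpha'\in(1,\alpha)$. As $\kappa\to\infty$, the least order of a method with rate $1-\kappa^{-1/\alpha'}$ is $\Theta(\log\kappa)$, with constants depending on $\kappa_{\min}$ and $\alpha'$.
\end{theorem}
\begin{proof}
(a) Again we may assume $\log\kappa>18$. As a function of $(1+\tau)/(1-\tau)$, $\Gamma$ has at most $2n$ zeros and poles $\zeta$, all in the left half-plane. Each contributes $\pm\re\frac{e^t}{e^t-\zeta}$ to $\gamma'(t)$. Since $|e^t-\zeta|\ge\max\{e^t,|\zeta|\}$, this real part differs from the indicator of $e^t>|\zeta|$ by at most $e^{-|t-\log|\zeta||}$. So $\gamma'$ is within $L^1$ distance $4n$ of an integer-valued step function with at most $2n$ jumps.

Split the interval $I$ of the preceding proof at these jumps. On one piece, let $\Delta$ be the length, $D$ the increase of $\gamma$, and $E$ the $L^1$ error. If the integer is at most $1$, then $D\le\Delta+E$. Otherwise $D\ge2\Delta-E$, while Lemma~\ref{lem:growth} gives $2D\le3\Delta+2\log(1/\epsilon)+O(1)$. In both cases,
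\[
D\le\Delta+E+2\log(1/\epsilon)+O(1).
\]
Summing over at most $2n+1$ pieces gives $\log\kappa\le t_\rho+(4n+2)\log(1/\epsilon)+O(n)$.

(b) The lower bound follows from (a). For the upper bound, we use interlacing poles and zeros as in \cite{Oust}. Constants may now depend on $\kappa_{\min}$ and $\alpha'$. Choose $\beta,\delta,s>0$ such that
\[
\beta(\pi+\delta)<\arccos\epsilon,\qquad s<1-\beta s<1/\alpha'.
\]
This is possible with $\beta$ near $\alpha-1$, $\delta$ small, and $s$ just below $1/(1+\beta)$. Let $b=e^{\beta\delta/2}$, $N=\lfloor s\log\kappa/(2\delta)\rfloor$ and
\[
W(v)=\prod_{l=-N}^N\frac{bv+e^{l\delta}}{v+be^{l\delta}} .
\]
Then $W(1/v)=1/W(v)$, and $W\in\mathcal P$ by interlacing. Comparing a sum with an integral gives
\[
\arg W(\jj e^t)=\int_{-\beta\delta/2}^{\beta\delta/2}\sum_l\frac{dt'}{2\cosh(t+t'-l\delta)}\le\frac{\beta(\pi+\delta)}2 .
\]
By the maximum principle, this bounds $|\psi|$ on the right half-plane. There also $|W|\le W(\infty)\asymp\kappa^{\beta s/2}$.

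Take $V=vW$ and define $w$ by $V(1/w)=\sqrt\kappa$. Then $w\le W(\infty)/\sqrt\kappa$, so $we^{N\delta}\to0$ and $W(1/w)/W(\infty)\to1$. It follows that $w^{-2}\asymp\kappa^{1-\beta s}$ and $\mu Y\le(1+o(1))\xi$. For large $\kappa$, the first term of \eqref{eq:D1} is below a negative constant, the second is nonpositive, and the third is at most $4\mu\to0$. Lemma~\ref{lem:design} gives a method of order $2N+2$ with $1-\rho\ge w^2/2\ge\kappa^{-1/\alpha'}$.
\end{proof}

\section{Numerical Example}\label{sec:ex}
Let $\kappa_{\min}=3$, so that $\epsilon=1/2$ and $\alpha=4/3$. The table evaluates $(1-\rho)^{-1}$ from the formulas in Theorems~\ref{thm:md} and~\ref{thm:frac}.
\begin{center}
\begin{tabular}{l|ccc}
$\kappa$&$10^4$&$10^6$&$10^8$\\\hline
MD with the best stepsize&$5.0\times10^3$&$5.0\times10^5$&$5.0\times10^7$\\
Method \eqref{eq:frac}&$2.0\times10^3$&$6.3\times10^4$&$2.0\times10^6$
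\end{tabular}
\end{center}
By Theorem~\ref{thm:main}, no method of the form \eqref{eq:mem} improves on the growth $\kappa^{3/4}$ of the second row.

\section{Conclusion}\label{sec:con}
We have determined the order of the best convergence rate of the MD loop over time-invariant linear systems, uniformly in both condition numbers. Fractional-order systems attain it, and a polynomial speedup needs a logarithmic number of states. We have not found the exact value of $\rho^\star$ or estimated the transient constants of the faster methods. Extensions of these methods to constrained problems and to time-varying coefficients are left for future work.

\end{document}
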